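# Power, Overfitting and the Selected Number of Factors for the Likelihood Ratio Test in High-Dimensional Exploratory Factor Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of factors is often chosen by testing $k=0,1,2,\dots$ factors until the likelihood ratio test no longer rejects. He, Wang and Xu showed that, with $p$ variables and $N$ observations, the chi-square approximation for the first of these tests holds under its null hypothesis exactly when $p=o(N^{1/2})$, or $p=o(N^{2/3})$ with the Bartlett correction. We extend this theorem to the whole sequence of tests. For $p\to\infty$ and $p=o(N)$, we find the limiting rejection probability for every $k=o(p)$, whether $k$ is too small, correct or too large. The likelihood is maximized globally over loadings and unique variances. The true factors are fixed in number and spread over many variables, and may have any strength. We then obtain the limit law of the selected number of factors. Beyond the two boundaries, the procedure retains about $p^2/(6N)$ and $p^3/(36N^2)$ spurious factors, respectively, with a rounded standard normal fluctuation. A necessary and sufficient condition for selecting the true number with the nominal probability follows.

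## 1 Introduction

Exploratory factor analysis explains the correlations of many variables by a few latent factors, whose number must be chosen from the data. A standard rule fits $k=0,1,2,\dots$ factors by maximum likelihood and stops at the first model that the likelihood ratio test does not reject. The critical values come from a chi-square limit derived for a fixed dimension $p$ and a growing sample size $N$ (Bartlett, 1950).

He, Wang and Xu (2020) determined how fast $p$ may grow. For the test of zero factors, the null chi-square approximation holds if and only if $p/N^{1/2}\to0$, and its Bartlett-corrected version holds if and only if $p/N^{2/3}\to0$. They found the same boundaries for a $k$-factor covariance matrix that is given in advance. Their simulations show that too many factors are retained beyond these boundaries. They left open the power of the tests and the probability of selecting the true number.

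The zero-factor statistic, a log determinant of the sample correlation matrix, is now well understood. Its null limit is due to Jiang and Yang (2013) and Jiang and Qi (2015). Limits under alternatives were obtained by Jiang (2019), Parolya, Heiny and Kurowicka (2021) and Zhao (2026a). See also Zhao (2026b) for rates and Li et al. (2026) for nonnormal data. He et al. (2021) quantify the error of the chi-square approximation for several tests on means and covariances. With factors present, Bodnar and Reiss (2016) treat observed factors, and Passemier, Li and Yao (2017) treat a correctly specified model with equal unique variances. All these statistics have closed forms. For fixed $p$, sequences of nested tests were studied by Steiger, Shapiro and Browne (1985), and the irregular behavior of overfitted factor models by Hayashi, Bentler and Yuan (2007) and Drton (2009).

These results do not determine where the sequential rule stops in high dimensions. That requires the law of the statistic for underfitted models and for models with a diverging number of superfluous factors. The statistic then has no closed form, the parameters need not be identified, and the fitted unique variances may approach zero.

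This paper derives that law, and from it the distribution of the selected number of factors. Section 2.1 fixes the setting, Section 2.2 states the results, and Section 3 discusses their scope. The proofs are in the appendix.

## 2 The Sequence of Likelihood Ratio Tests under High Dimensions

### 2.1 The tests and the selection rule

Let $X_i=\mu+\Lambda F_i+U_i$, $i=1,\dots,N$, where the $F_i\sim\mathcal N(0,I_{k_0})$ and $U_i\sim\mathcal N(0,\Psi)$ are all independent. Here $\Lambda$ is $p\times k_0$ of rank $k_0$, and $\Psi$ is diagonal and positive definite. Put $n=N-1$, and let $S$ be the unbiased sample covariance matrix. The likelihood ratio statistic for the hypothesis $H_{0,k}$ of at most $k$ factors is
$$T_k=n\inf_{\Omega}\{\operatorname{tr}(\Omega^{-1}S)-\log|\Omega^{-1}S|-p\}.$$
The infimum is over all $\Omega=LL^\top+D$ with $L$ of size $p\times k$ and $D$ diagonal and positive definite. No bounds are placed on $L$ or $D$.

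Let $f_k=\{(p-k)^2-p-k\}/2$. Write $\chi^2_{f}(\alpha)$ and $z_\alpha$ for the upper $\alpha$-quantiles of $\chi^2_f$ and $\mathcal N(0,1)$, and $\Phi$ for the standard normal distribution function. The test rejects when $\rho_kT_k>\chi^2_{f_k}(\alpha)$. We treat its two versions together, attaching a number $\beta$ to each:

| Version | $\rho_k$ | $\beta$ |
|---|---|---|
| No correction | $1$ | $p^2/(6N)$ |
| Bartlett correction | $1-(2p+5+4k)/(6n)$ | $p^3/(36N^2)$ |

The selected number $\hat k$ is the first $k$ at which the test does not reject, or at which $f_k\le0$. Theorem 1 of He, Wang and Xu (2020) says that for $k_0=0$ and $N\ge p+5$, we have $\Pr(\hat k=0)\to1-\alpha$ for all $\alpha$ if and only if $\beta\to0$.

### 2.2 Main results

The parameters may depend on $N$, subject to one condition.

**Condition 1.** The number $k_0\ge0$ is fixed, $p\to\infty$ and $p<N$. The largest diagonal entry of the orthogonal projection onto the column space of $\Psi^{-1/2}\Lambda$ tends to zero.

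The last requirement says that no single variable carries a fixed share of a factor. It is void when $k_0=0$ and does not restrict the size of the loadings. Some such requirement is needed, since a factor that loads on one variable can be absorbed into $\Psi$.

Write $\lambda_j(\cdot)$ for the $j$th largest eigenvalue. We measure the strengths of the factors by
$$t_j=(n/p)^{1/2}\lambda_j(\Lambda^\top\Psi^{-1}\Lambda)\quad(j\le k_0),\qquad t_j=0\quad(j>k_0),$$
and define
$$b(t)=\begin{cases}t^2/2,&0\le t\le1,\\ 1-1/(2t^2),&1\le t\le\infty,\end{cases}\qquad s_k=\sum_{j\le k}b(t_j)+\frac12\sum_{j>k}t_j^2 .$$

Let $\gamma_1\ge\dots\ge\gamma_p$ be the expected ordered eigenvalues of the sample covariance matrix of $N$ observations from $\mathcal N(0,I_p)$. Reference values of this kind are used in parallel analysis (Horn, 1965). Put
$$\mu_k=n\Big(n-p-\frac12\Big)\log\Big(1-\frac pn\Big)+(n-1)p+n\sum_{j\le k}\log\gamma_j+n(p-k)\log\frac{\sum_{j>k}\gamma_j}{p-k},$$
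and $d_k=(\rho_k\mu_k-f_k)/p$. These two quantities depend only on $(N,p,k)$.

**Theorem 1.** *Assume Condition 1 and $p/N\to0$. There are random variables $Z_N\xrightarrow{D}\mathcal N(0,1)$, not depending on $k$, such that the following hold for every deterministic sequence $k=o(p)$.*

*(i) If $t_{k+1}$ is bounded, which is automatic for $k\ge k_0$, then*
$$T_k=\mu_k+p\{Z_N+s_k+o_P(1)\}.$$
*If $t_{k+1}\to\infty$, then $(T_k-\mu_k)/p\to\infty$ in probability.*

*(ii) $d_0=\beta\{1+o(1)\}+o(1)$ and $d_k-d_{k+1}\to1$.*

*(iii) For each $\alpha\in(0,1)$,*
$$\Pr\{\rho_kT_k>\chi^2_{f_k}(\alpha)\}-\Phi(d_k+s_k-z_\alpha)\to0 .$$

For fixed $k$ and bounded $\beta$, the shift in (iii) is
$$d_k+s_k=\beta-\sum_{j\le k}\{1-b(t_j)\}+\frac12\sum_{j>k}t_j^2+o(1).$$
The first term is the error of the chi-square approximation. The second is the effect of fitting weak or absent factors: each absent one lowers the statistic by one standard deviation relative to its reference distribution. The third is the signal in the omitted factors, and gives the power.

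We next describe the selected number. Let $k^*=\min\{k\ge0:d_k\le0\}$ and $\kappa=k^*+d_{k^*}$.

**Theorem 2.** *Assume Condition 1 and fix $\alpha\in(0,1)$.*

*(i) If $p/N\to0$, then $\kappa=\beta\{1+o(1)\}+o(1)$ and*
$$\sup_{k\ge0}\big|\Pr(\hat k\le k)-\Phi(z_\alpha+k-\kappa-s_k)\big|\to0 .$$

*(ii) If $\liminf p/N>0$, then $\Pr(\hat k\le K)\to0$ for every sequence $K=o(p)$.*

Suppose in (i) that $k_0=0$ or $t_{k_0}\to\infty$. Then the number of spurious factors, $\hat k-k_0$, is asymptotically distributed as
$$\max\{0,\lceil\kappa-z_\alpha+Z\rceil\},\qquad Z\sim\mathcal N(0,1).\tag{1}$$
If $\beta\to\infty$ in (i), then $\hat k/\beta\to1$ in probability and $\hat k-\kappa=O_P(1)$, whatever the strengths. Replications of a study will therefore agree, to within a few factors, on a number that is far too large.

**Numerical Example 1.** The table evaluates the limit (1) at $\alpha=0.05$ when $\beta$ converges. The entries are limiting probabilities, not simulation results.

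| $\lim\beta$ | $\hat k=k_0$ | $\hat k=k_0+1$ | $\hat k=k_0+2$ | $\hat k\ge k_0+3$ |
|---|---|---|---|---|
| 0 | 0.95 | 0.05 | 0.00 | 0.00 |
| 1 | 0.74 | 0.21 | 0.05 | 0.00 |
| 2 | 0.36 | 0.38 | 0.21 | 0.05 |
| 3 | 0.09 | 0.27 | 0.38 | 0.26 |

**Theorem 3.** *Assume Condition 1. Then $\Pr(\hat k=k_0)\to1-\alpha$ for every $\alpha\in(0,1)$ if and only if both of the following hold:*

*(i) $p/N^{1/2}\to0$ without correction, or $p/N^{2/3}\to0$ with the Bartlett correction;*

*(ii) $k_0=0$, or $(N/p)^{1/2}\lambda_{k_0}(\Lambda^\top\Psi^{-1}\Lambda)\to\infty$.*

**Remark 1.** For $k_0=0$, Theorem 3 is Theorem 1 of He, Wang and Xu (2020) with $p\to\infty$. Under Theorem 3(ii), Theorems 1 and 2 also show that their boundaries apply to $T_{k_0}$ with estimated parameters, as anticipated in their Remark 1. This fails for weaker factors. If $k_0\ge1$, $\beta\to0$ and $t_{k_0}$ is bounded, the test of the true model is strictly conservative in the limit.

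**Remark 2.** Suppose the rule is run with $T_k-\mu_0+f_0$ in place of $\rho_kT_k$. This replaces the uncorrected $d_k$ by $d_k-d_0$, so the proof of Theorem 2(i) applies with $\kappa=0$. Under Theorem 3(ii), the recentered rule selects $k_0$ with probability tending to $1-\alpha$ throughout the range $p=o(N)$.

## 3 Discussions

The quantities $p^2/N$ and $p^3/N^2$ that define the boundaries of the chi-square approximation also count, up to the constants $1/6$ and $1/36$, the spurious factors retained beyond them. Theorem 3 adds a second requirement on the sample size, which depends on the weakest factor.

The results assume normal data, a diverging dimension and a fixed true number of factors. Only the fitted number may diverge. They concern the global maximum of the likelihood, which a numerical routine need not find. When $p/N$ stays away from zero, we show that $\hat k$ is of order $p$, but the limit of $\hat k/p$ remains open.

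# Appendix

## A Proofs

Section A.1 sets up the problem. Sections A.2 and A.3 prove the theorems from six lemmas, which are stated and proved in Section A.4. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\langle A,B\rangle=\operatorname{tr}(AB)$, and $e_i$ for the coordinate vectors. The constant $C$ may change from line to line.

### A.1 Notation and reductions

Rescaling the variables does not change $T_k$, so we take $\Psi=I$. Put $r=k_0$, $\eta=(p/n)^{1/2}$, and
$$h(x)=x-1-\log x,\qquad \ell(x)=\eta^{-2}h(1+\eta x).$$
Then $\ell'(x)=x/(1+\eta x)$, and $\ell(x)\to x^2/2$ locally uniformly as $\eta\to0$.

Write a candidate matrix of unique variances as $D=I-\eta\Delta$ with $\Delta=\operatorname{diag}(\delta_i)$. For positive definite $A$, set
$$x_j=x_j(A,D)=\frac{\lambda_j(D^{-1}A)-1}{\eta},\qquad \mathcal F_k(A,D)=\sum_{j>k}\ell(x_j)+\sum_{j\le k}\ell(x_j\wedge0).$$
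The classical maximization over the loadings for fixed $D$ (Jöreskog, 1967) gives the first of the identities
$$T_k=p\inf_D\mathcal F_k(S,D),\qquad \mathcal F_k-\mathcal F_{k+1}=\ell(x_{k+1}\vee0).\tag{2}$$
Let $\nu(\epsilon)=\#\{i:|\delta_i|>\epsilon\}$. A sequence of matrices $D$ is *mostly flat* if $\nu(\epsilon)=o(p)$ for each $\epsilon>0$, and *flat* if $\|\Delta\|\to0$.

After removing the sample mean, $nS=(\Lambda\mathbf F+\mathbf U)(\Lambda\mathbf F+\mathbf U)^\top$, where $\mathbf F$ and $\mathbf U$ are independent standard Gaussian matrices of sizes $r\times n$ and $p\times n$. Rotate $\mathbb R^n$ so that $\mathbf F$ becomes $((\mathbf F\mathbf F^\top)^{1/2},0)$. Then $\mathbf U$ becomes a standard Gaussian matrix $(\mathbf U_1,\mathbf U_2)$ independent of $\mathbf F$, where $\mathbf U_1$ has $r$ columns. Thus
$$S=W_0+VV^\top,\qquad W:=\mathbf U\mathbf U^\top/n=W_0+V_0V_0^\top,$$
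with $W_0=\mathbf U_2\mathbf U_2^\top/n$, $V_0=\mathbf U_1/\sqrt n$ and $V=\Lambda(\mathbf F\mathbf F^\top/n)^{1/2}+V_0$.

The columns of $V$ and $V_0$ lie in the column space $\mathcal V$ of $(\Lambda,\mathbf U_1)$, which is independent of $W_0$. Let $\omega$ be the largest diagonal entry of the projection onto $\mathcal V$, and let $\hat t_j=\lambda_j(VV^\top)/\eta$. Put $H=(W-I)/\eta$ and $H_0=(W_0-I)/\eta$. The eigenvalues of $H$ are $w_1>\dots>w_p$, with unit eigenvectors $u_j$.

For an index set $\mathcal I$, a subscript $\mathcal I$ denotes the principal submatrix. For every $D$ and $\mathcal I$, and any ratio $p/n\le1$,
$$\mathcal F_k(S,D)\ge{\sum_j}'\,\ell\{x_j(W_{0,\mathcal I},D_{\mathcal I})\},\tag{3}$$
where the prime means that the $k+r$ largest terms are omitted. Indeed, by interlacing, the $j$th largest eigenvalue for $(S,D)$ is at least the $j$th largest for $(W_{0,\mathcal I},D_{\mathcal I})$. Likewise the $j$th smallest for the former is at most the $(j+r)$th smallest for the latter. Apply these comparisons to the positive and negative $x_j$ separately.

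**Subsequences.** Except in the proofs of Theorems 2(ii) and 3, we assume $\eta\to0$. It suffices to prove each limit along a further subsequence of an arbitrary subsequence. We may therefore assume $t_j\to\tau_j\in[0,\infty]$. We may also assume that the countably many statements of Lemma 1 hold almost surely, with each inequality holding eventually. Lemmas 2–6 are deterministic statements at such a sample point. In them $D$ may depend on the sample, and so may $k$ in Lemmas 2–5.

### A.2 Proof of Theorem 1

**Part (i), bounded $t_{k+1}$.** Let $\bar w_k$ be the average of $w_{k+1},\dots,w_p$. It tends to zero by Lemma 1(a). Elementary calculus gives
$$\min_{c>0}\ \eta^{-2}\sum_{j>k}h\{c\lambda_j(W)\}=Q_k:=\sum_{j>k}\ell(w_j)-(p-k)\ell(\bar w_k),$$
attained at $c^*=(1+\eta\bar w_k)^{-1}$.

Take $D$ that attains the infimum in (2) up to $o(1)$. It is flat by Lemma 4. Lemmas 5 and 6 then give $T_k/p\ge Q_k-1+s_k-o(1)$. With $E^*$ as in Lemma 1(a), the flat choice $D^{-1}=c^*(I-\eta E^*)$ gives the reverse inequality. Hence
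$$T_k/p=Q_k-1+s_k+o_P(1).\tag{4}$$

Let $T^W=p\inf_D\mathcal F_0(W,D)$. This infimum is attained at the flat matrix $\operatorname{diag}W$, so Lemma 6 likewise gives $T^W/p=Q_0-1+o_P(1)$. Now $T^W$ is the zero-factor statistic of a normal sample with independent coordinates. Jiang and Qi (2015) proved that for $p\to\infty$ and $N\ge p+5$,
$$\frac{T^W-\mu_0}{n[-2\{p/n+\log(1-p/n)\}]^{1/2}}\xrightarrow{D}\mathcal N(0,1).$$
The denominator is $p\{1+o(1)\}$, so $Z_N=(T^W-\mu_0)/p$ has the same limit. By (4), it remains to show that $Q_0-Q_k=(\mu_0-\mu_k)/p+o_P(1)$. We have
$$Q_0-Q_k=\sum_{j\le k}\ell(w_j)+(p-k)\ell(\bar w_k)-p\ell(\bar w_0).\tag{5}$$
Since $\sum_j\gamma_j=p$, replacing each $w_j$ in (5) by $\mathrm Ew_j$ gives exactly $(\mu_0-\mu_k)/p$.

As a function of $\mathbf U$, the sum $\sum_ja_jw_j$ has squared gradient $4p^{-1}\sum_ja_j^2\lambda_j(W)$. Also $\gamma_1=O(1)$, by the singular value bound quoted in the proof of Lemma 1. The Gaussian Poincaré inequality therefore gives
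$$\operatorname{var}\Big(\sum_ja_jw_j\Big)\le\frac Cp\sum_ja_j^2.\tag{6}$$
Since $w_1$ and $w_{k+1}$ tend to 2 in probability, (6) shows that $\max_{j\le k+1}|\mathrm Ew_j-2|\to0$. In particular $\mathrm E\bar w_k\to0$.

By (6) and a second-order Taylor expansion, the replacement changes the first term of (5) by $O_P\{(k/p)^{1/2}\}$. It changes the second by $o_P(1)$, because $(p-k)(\bar w_k-\mathrm E\bar w_k)=O_P(1)$ and $\ell'=o_P(1)$ between these two points. The third term is handled in the same way. This proves the expansion.

**Part (ii).** The deterministic version of (5) gives
$$\frac{\mu_k-\mu_{k+1}}p=\ell(\mathrm Ew_{k+1})+(p-k-1)\ell(\mathrm E\bar w_{k+1})-(p-k)\ell(\mathrm E\bar w_k)\to2,\tag{7}$$
because $\mathrm E\bar w_k\to0$ and $\mathrm E\bar w_{k+1}-\mathrm E\bar w_k=O(1/p)$. This holds for every sequence $k=o(p)$, so it is uniform over $k\le K$ whenever $K=o(p)$.

With $y=p/n$, expansion of the logarithm yields
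$$\mu_0=f_0+p^2\{y/6+y^2/12+O(y^3)\}+O(py).$$
Multiplying by the Bartlett factor $1-y/3+O(1/n)$ gives $f_0+p^2\{y^2/36+O(y^3)\}+O(py)$. This proves the claim about $d_0$ for both versions. Finally, $f_k-f_{k+1}=p-k$, $\rho_k\to1$, $\rho_k-\rho_{k+1}=O(1/n)$ and $\mu_k=O(p^2)$. With (7), these give $d_k-d_{k+1}\to2-1=1$.

**Part (i), $t_{k+1}\to\infty$.** Here $k<r$, and we may take $k$ fixed. Suppose $T_k-T_r=O(p)$ along a subsequence, and choose $D$ with $\mathcal F_k(S,D)\le T_k/p+1$. By (2), $\mathcal F_r(S,D)\le T_r/p+O(1)$ and $\ell\{x_{k+1}(S,D)\vee0\}=O(1)$.

By Lemma 4, the set $\mathcal I=\{i:|\delta_i|\le1\}$ omits only $O(1)$ indices. Since $\omega\to0$, deleting those rows of $V$ changes its singular values by factors $1+o(1)$. Interlacing gives
$$1+\eta x_{k+1}(S,D)\ge\frac{1-3\eta+\eta\hat t_{k+1}/2}{1+\eta}.$$
So $x_{k+1}(S,D)\to\infty$, a contradiction. Hence $(T_k-T_r)/p\to\infty$, and the claim follows from (7) and the expansion of $T_r$.

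**Part (iii).** We have $\chi^2_{f_k}(\alpha)=f_k+p\{z_\alpha+o(1)\}$. If $t_{k+1}$ is bounded, then $(\rho_kT_k-f_k)/p=d_k+s_k+Z_N+o_P(1)$, which gives the claim. If $t_{k+1}\to\infty$, then $d_k\ge-r-o(1)$ and $s_k\to\infty$, so both terms in (iii) tend to one. The general case follows by taking subsequences. ∎

### A.3 Proofs of Theorems 2 and 3

**Theorem 2(i).** Since $\beta=o(p)$, Theorem 1(ii) gives $k^*=O(\beta+1)$, $d_{k^*}=O(1)$ and $\kappa=d_0+o(\beta+1)$. This proves the first assertion.

Let $r_1=\#\{j:\tau_j=\infty\}$ and $K=o(p)$. With probability tending to one, all hypotheses with $k<r_1$ are rejected. Apply (2) and Lemma 2 to a near-minimizer of $\mathcal F_k$. Since $k$ may depend on the sample in that lemma, we get
$$\min_{r_1\le k\le K}(T_k-T_{k+1})\ge\{2-o_P(1)\}p .$$
The same bound holds for $\rho_kT_k-\rho_{k+1}T_{k+1}\ge\rho_{k+1}(T_k-T_{k+1})$. Consecutive critical values differ by only $p+o(p)$, uniformly in $k\le K$. So, with probability tending to one, every hypothesis after an accepted one is also accepted, up to $K$. For each sequence $k=o(p)$, Theorem 1(iii) now gives
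$$\Pr(\hat k\le k)=\Phi(z_\alpha-d_k-s_k)+o(1).$$

If $k-k^*$ is bounded, then $d_k=\kappa-k+o(1)$, which is the required approximation. If $k-k^*\to-\infty$, both terms in the theorem tend to zero because $s_k\ge0$. If $k-k^*\to\infty$, both tend to one, by monotonicity of $\Pr(\hat k\le k)$ and the bound $s_k\le r$ for $k\ge r$. Every sequence $k$ has a subsequence of one of these types, which proves uniformity.

**Theorem 2(ii).** We may assume $p/n\to y\in(0,1]$. Put
$$\psi(y)=-\int_0^y\log(1-u)\,du=\sum_{l\ge2}\frac{y^l}{l(l-1)}\le1 .$$
Then
$$\Big(1-\frac y3\Big)\psi(y)-\frac{y^2}2=\sum_{l\ge4}\frac{(2l-6)\,y^l}{3l(l-1)(l-2)}>0 .$$
Uniformly in $k\le K$, we have $T_k\ge T_K$, $\rho_k\ge1-y/3-o(1)$ and $\chi^2_{f_k}(\alpha)/n^2\to y^2/2$. It suffices to prove $T_K/n^2\ge\psi(y)-o_P(1)$, and we may work on the event $T_K\le n^2$.

Fix $y'\in(0,y)$, and let $W'$ be the leading $\lfloor y'n\rfloor$-dimensional block of $W_0$. With probability tending to one, its eigenvalues lie in $[c_1,5]$ for some $c_1=c_1(y')\in(0,1)$. Its diagonal entries tend to one uniformly in probability. Also $-n^{-1}\log|W'|\to\psi(y')$ in probability, because a Wishart determinant is a product of independent chi-square variables.

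Choose $D$ with $p\mathcal F_K(S,D)\le T_K+1$, and let $D'$ be its corresponding block. The ordered eigenvalues of $D'^{-1}W'$ and $D'^{-1}$ have ratios in $[c_1,5]$, and $h$ diverges at $0$ and $\infty$. So by (3), for each $\epsilon>0$ there is a constant $R$ such that at most $\epsilon n$ diagonal entries of $D'$ lie outside $[1/R,R]$. Apply (3) to the set $\mathcal I$ of remaining indices of the block. The omitted terms are now bounded, and minimizing over $D_{\mathcal I}$ gives
$$T_K/n\ge-\log|W'_{\mathcal I}|+\sum_{i\in\mathcal I}\log W'_{ii}-o(n)\ge n\psi(y')+\epsilon n\log c_1-o_P(n).$$
The last step uses that a Schur complement in $W'$ has eigenvalues at least $c_1$. Let $\epsilon\downarrow0$ and then $y'\uparrow y$. ∎

**Theorem 3.** Under (i) and (ii), we have $\kappa\to0$, $s_r\to r$ and, if $r\ge1$, $s_{r-1}\to\infty$. Sufficiency follows from Theorem 2(i).

Conversely, suppose $\Pr(\hat k=r)\to1-\alpha$ for all $\alpha$. Theorem 2(ii) forces $p/N\to0$. Take a subsequence along which $\beta$ and all $t_j$ converge in $[0,\infty]$. Put $a_k=\lim(\kappa+s_k-k)$ and $a_{-1}=\infty$. Then
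$$\Phi(z-a_r)-\Phi(z-a_{r-1})=\Phi(z)\quad\text{for all real }z.$$
So $a_r$ and $\lim\beta$ are finite. Letting $z\to\infty$ gives $a_{r-1}=\infty$, and hence $t_r\to\infty$ if $r\ge1$. It follows that $\lim\beta=a_r=0$. ∎

### A.4 Lemmas

For $\operatorname{Im}\zeta>0$, let $G(\zeta)=(H_0-\zeta I)^{-1}$. Let $m(\zeta)$ be the Stieltjes transform of the semicircle law on $[-2,2]$, so that $m^2+\zeta m+1=0$ and $\operatorname{Im}m>0$. Let $\Pi_J$ project onto $\mathcal V+\operatorname{span}\{e_i:i\in J\}$.

For a deterministic sequence $k=o(p)$ and integers $a\ge0$, put $M_a=2^a\lceil p^{5/9}\rceil$ and $\mathcal I_a=\{j\ge1:|j-k|\le M_a\}$. Let $P_a$ project onto $\operatorname{span}\{u_j:j\in\mathcal I_a\}$. Finally, write $A^\circ=\operatorname{diag}A-p^{-1}(\operatorname{tr}A)I$.

**Lemma 1.** *The following limits hold in probability, and the inequalities hold with probability tending to one.*

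*(a) The spectral distribution of $H$ tends to the semicircle law, $\|H\|\to2$, $\|H-H_0\|\to0$ and $\max_i|H_{ii}|\to0$. The matrix $E^*=H^\circ$ satisfies $\|E^*\|_F^2\to2$.*

*(b) $\hat t_j\to\tau_j$ and $\omega\to0$.*

*(c) For each $\zeta$ with rational coordinates and each rational $\epsilon>0$, there is $c>0$ such that $\|\Pi_J\{G(\zeta)-m(\zeta)I\}\Pi_J\|\le\epsilon$ for all $|J|\le cp$.*

*(d) $w_i-w_j\ge(j-i)/p$ whenever $j-i\ge M_0$.*

*(e) For all $a$ with $M_a\le p/12$ and all diagonal $E$ with zero trace,*
$$\max_i(P_a)_{ii}\le C\frac{M_a}p,\qquad\|P_aEP_a\|_F^2\le C\frac{M_a}p\Big(\frac{M_a}p+p^{-1/5}\Big)\|E\|_F^2 .$$

*(f) $\|(\sum_{j\le k}u_ju_j^\top)^\circ\|_F\to0$ and $\|(\sum_{j\le k}w_ju_ju_j^\top)^\circ\|_F\to0$.*

*Proof.* (a) The semicircle limit for $p\to\infty$ and $p/n\to0$ is the theorem of Bai and Yin (1988). The singular values of a $p\times n$ standard Gaussian matrix, $p\le n$, lie within $\sqrt p+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Together these give $\|H\|\to2$. Next, $\|V_0\|=O_P(\eta)$, so $\|H-H_0\|=O_P(\eta)$. The $H_{ii}$ are independent and centered, with variance $2/p$ and fourth moment $O(p^{-2})$. This gives the remaining claims.

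(b) Since $\mathbf F\mathbf F^\top/n\to I_r$, we have $\hat t_j^{1/2}=\{1+o_P(1)\}t_j^{1/2}+O_P(\eta^{1/2})$. Let $\Pi$ project onto the columns of $\Lambda$. The projection onto $\mathcal V$ is $\Pi$ plus the projection onto the columns of $(I-\Pi)\mathbf U_1$. The latter matrix has singular values $\{1+o_P(1)\}\sqrt p$ and largest squared row length $O_P(\log p)$. Condition 1 now gives $\omega\to0$.

(c) Condition on $\mathcal V$ and the eigenvalues of $H_0$. The eigenvector matrix is Haar distributed. For a real unit vector $v$, the variable $v^\top Gv$ is thus a $(2/\operatorname{Im}\zeta)$-Lipschitz function of a uniform point on the sphere, with mean $p^{-1}\operatorname{tr}G\to m$. By concentration on the sphere, it deviates from its mean by more than $\epsilon/8$ with probability at most $Ce^{-c'p}$, where $c'=c'(\epsilon,\zeta)>0$. Apply this to $1/4$-nets of the unit spheres in the ranges of the $\Pi_J$, treating the real and imaginary parts of $G$ separately. At most $\binom p{\lfloor cp\rfloor}9^{cp+2r}$ points are needed, which is less than $e^{c'p/2}$ for small $c$ and large $p$.

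(d) We compare with Laguerre zeros, following Dette and Imhof (2007). The singular values of $\mathbf U$ are distributed as those of a lower bidiagonal matrix $B$ with independent entries $\chi_n,\dots,\chi_{n-p+1}$ on the diagonal and $\chi_{p-1},\dots,\chi_1$ below it (Dumitriu and Edelman, 2002). Replace each $\chi_j$ by $\sqrt j$ to get $B_0$. Then $\|B-B_0\|=O_P(\sqrt{\log p})$.

With $q=n-p$, the matrix $B_0^\top B_0$ has diagonal entries $2j+q+1$ and off-diagonal entries $\{j(j+q)\}^{1/2}$. By the three-term recurrence, its eigenvalues are the zeros of the Laguerre polynomial $L_p^{(q)}$. The function $v(s)=s^{q+1/2}e^{-s^2/2}L_p^{(q)}(s^2)$ solves
$$v''+\{4p+2q+2-s^2-(q^2-1/4)s^{-2}\}v=0$$
(Szegő, 1975, (5.1.2)). The coefficient of $v$ is at most $4p+3$. By Sturm comparison, consecutive singular values of $B_0$ differ by at least $\pi(4p+3)^{-1/2}$. For $j-i\ge M_0$ the error $\|B-B_0\|$ is negligible, and all singular values are $\{1+o_P(1)\}\sqrt n$. Hence $w_i-w_j\ge\{\pi-o_P(1)\}(j-i)/p$ uniformly.

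(e) The projection $P_a$ is uniformly distributed, with rank $M\in[M_a,3M_a]$, so $\sqrt p\le M\le p/4$. Represent it as $\mathbf G(\mathbf G^\top\mathbf G)^{-1}\mathbf G^\top$, where $\mathbf G$ is $p\times M$ standard Gaussian with rows $g_i^\top$. Outside an event of probability $O(1/p)$, we have $\mathbf G^\top\mathbf G\succeq(p/16)I$ and $\max_i\|g_i\|^2\le2M$. This gives the first bound.

Let $\Gamma$ be the Gram matrix of the matrices $g_ig_i^\top-I$. Since $\operatorname{tr}E=0$,
$$\|P_aEP_a\|_F^2\le Cp^{-2}\Big\|\sum_iE_{ii}(g_ig_i^\top-I)\Big\|_F^2\le Cp^{-2}\|\Gamma\|\,\|E\|_F^2 .$$
On the same event, $\Gamma_{ii}\le5M^2$. Let $\Gamma'$ be the off-diagonal part of $\Gamma$. The matrices $g_ig_i^\top-I$ are independent and centered, with covariance twice the identity on the space of symmetric matrices. So each term of $\mathrm E\operatorname{tr}\Gamma'^4$ with four distinct indices equals $8M(M+1)$. There are at most $2p^3$ other terms. Each is $O(M^4)$ by Hölder's inequality, because $\Gamma_{12}=(g_1^\top g_2)^2-\|g_1\|^2-\|g_2\|^2+M$.

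Thus $\mathrm E\operatorname{tr}\Gamma'^4\le Cp^3M^4$, and $\Pr(\|\Gamma'\|>Mp^{4/5})\le Cp^{-1/5}$. A union bound over the $O(\log p)$ values of $a$ completes the argument.

(f) For $u$ uniform on the sphere and symmetric $A$, $\operatorname{var}(u^\top Au)\le2\|A\|_F^2/p^2$. Given the eigenvalues, on the event $\|H\|\le3$, both squared norms therefore have expectation $O(k/p)$. ∎

**Lemma 2.** *Let $k=o(p)$ with $t_{k+1}$ bounded. If $\mathcal F_k(S,D)\le T_k/p+O(1)$, then $D$ is mostly flat. Every mostly flat $D$ satisfies $\liminf x_{k+1}(S,D)\ge2$.*

*Proof.* The numbers $x_j(S,I)$, $j>k$, are bounded and have the semicircle as their limiting distribution. Hence $\mathcal F_k(S,D)\le\mathcal F_k(S,I)+O(1)=p/2+o(p)$.

Fix $R\ge12$. The ordered eigenvalues of $D^{-1}W_0$ and $D^{-1}$ have ratios in $[1-3\eta,1+3\eta]$. So at least $\nu(R)$ of the $x_j(W_0,D)$ exceed $R/2$ in absolute value. Eventually $\ell(\pm R/2)\ge R^2/9$, and (3) gives $\nu(R)\le5p/R^2+o(p)$.

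Now apply (3) with $\mathcal I=\{i:|\delta_i|\le R\}$. The numbers $x_j$ there are within $o(1)$ of the eigenvalues of $H_{0,\mathcal I}+\Delta_{\mathcal I}$, which are bounded. Using $\|H_0\|\le3$, $\|H_0\|_F^2=p+o(p)$ and $\max_i|H_{0,ii}|\to0$, we get
$$2\mathcal F_k(S,D)\ge\|H_{0,\mathcal I}+\Delta_{\mathcal I}\|_F^2-o(p)\ge p-18\nu(R)+\sum_{i\in\mathcal I}\delta_i^2-o(p).$$
Therefore $\sum_i(\delta_i^2\wedge1)\le95p/R^2+o(p)$. Since $R$ is arbitrary, $D$ is mostly flat.

For the second claim, restrict to the indices with $|\delta_i|\le\epsilon$. Interlacing gives $x_{k+1}(S,D)\ge\lambda_{k+1+\nu(\epsilon)}(H_0)-\epsilon-o(1)$, and the right side tends to $2-\epsilon$. ∎

The next lemma uses the spectral shift function of Krein (1953). For $t\in[-\infty,\infty]$, let
$$\xi_t(x)=\pi^{-1}\lim_{u\downarrow0}\operatorname{Arg}\{1+tm(x+iu)\},$$
with $\operatorname{Arg}(\pm m)$ used when $t=\pm\infty$. Then $\xi_{-t}(x)=-\xi_t(-x)$. For $t\ge0$, put $\phi(t)=2$ if $t\le1$ and $\phi(t)=t+1/t$ otherwise. Outside $[-2,2]$, $\xi_t$ is the indicator of $(2,\phi(t))$. The value $\phi(t)$ is the familiar outlier location for spiked matrices (cf. Baik, Ben Arous and Péché, 2005; Benaych-Georges and Nadakuditi, 2011).

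At $x=2\cos\vartheta$ with $0<\vartheta<\pi$, we have $m=-e^{-i\vartheta}$. Hence $\pi\xi_t(x)$ equals $\sum_{l\ge1}t^l\sin(l\vartheta)/l$ for $0\le t\le1$, and $\pi-\vartheta-\sum_{l\ge1}t^{-l}\sin(l\vartheta)/l$ for $t>1$. Integrating against $2\sin2\vartheta\,d\vartheta$ and using the symmetry gives, for all $t$,
$$\int_{-2}^2x\,\xi_t(x)\,dx=b(|t|),\qquad x\,\xi_t(x)\ge0\quad\text{for }|x|>2.\tag{8}$$

**Lemma 3.** *Let $D$ be mostly flat and $A=W_0+\eta\sum_lc_lv_lv_l^\top$, with $c_l\ge0$ and orthonormal $v_l\in\mathcal V$. Obtain $(\tilde A,\tilde D)$ from $(A,D)$ in one of two ways.*

*(a) Assume $D$ is flat. Add $\eta c\,vv^\top$ to $A$, where $0\le c\to t$ and $v\in\mathcal V$ is a unit vector orthogonal to the $v_l$.*

*(b) Assume that $A=W_0$, or that $\nu(\epsilon)=O(1)$ for each $\epsilon>0$. Change one entry $\delta_i=0$ to $\tilde\delta_i$, where $\tilde\delta_i\to t$.*

*The limit $t$ may be infinite. Then*
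$$\xi(x)=\#\{j:x_j(\tilde A,\tilde D)>x\}-\#\{j:x_j(A,D)>x\}$$
*satisfies $|\xi|\le1$, and $\int g\xi\to\int g\xi_t$ for every integrable $g$.*

*Proof.* Each count is the number of positive eigenvalues of a matrix of the form $A-(1+\eta x)D$. The two matrices differ by rank at most one, so $|\xi|\le1$.

Fix $\zeta$ with rational coordinates, and put $z=1+\eta\zeta$ and
$$K=\eta^{-1}(A-zD)=G^{-1}+\sum_lc_lv_lv_l^\top+z\Delta .$$
We have $\operatorname{Im}(K/z)=-|z|^{-2}(\operatorname{Im}\zeta)A$ and $A\succeq I/2$. So $\|K^{-1}\|\le2|z|/\operatorname{Im}\zeta$, however large the $c_l$ and $|\delta_j|$ are. In case (b), put $v=e_i$ and $c=z\tilde\delta_i$. In both cases the modification changes $K$ to $K+c\,vv^\top$.

We claim that $v^\top K^{-1}v\to m$. Let $J=\{j:|\delta_j|>\epsilon_N\}$, where $\epsilon_N\to0$ so slowly that $|J|=o(p)$. In case (a) we can arrange $J=\emptyset$, and in the second alternative of (b) we can arrange $|J|\omega\to0$. Let $\Pi'$ project onto the span of the $v_l$ and the $e_j$, $j\in J$. Then $\Pi'v=0$, except in the second alternative of (b). There the spanning vectors have Gram matrix $I+o(1)$, and so $\|\Pi'v\|=O(\omega^{1/2})$. In all cases, Lemma 1(c) gives
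$$\Pi'Gv=m\Pi'v+o(1)\to0.$$

Setting $\delta_j=0$ for $j\notin J$ changes $K$ by $o(1)$ in norm and yields $K_1=G^{-1}+B$, with $B=\Pi'B\Pi'$. Thus $\|K_1^{-1}-K^{-1}\|\to0$. The resolvent identity gives $K_1^{-1}=G-GB_1G$, where
$$B_1=B-BK_1^{-1}B=G^{-1}(G-K_1^{-1})G^{-1}.$$
The first expression shows that $B_1=\Pi'B_1\Pi'$, and the second that $\|B_1\|=O(1)$. Hence $v^\top K_1^{-1}v=v^\top Gv+O(\|\Pi'Gv\|^2)\to m$, as claimed.

By the determinant formula for a rank-one change,
$$1+c\,v^\top K^{-1}v=\frac{|\tilde D|}{|D|}\prod_j\frac{x_j(\tilde A,\tilde D)-\zeta}{x_j(A,D)-\zeta}=\frac{|\tilde D|}{|D|}\exp\int\frac{\xi(x)}{x-\zeta}\,dx .$$
The imaginary part of the integral lies in $(-\pi,\pi)$, since $|\xi|\le1$ and $\xi$ has bounded support. It is therefore the principal argument of the left side, and it tends to $\operatorname{Arg}\{1+tm(\zeta)\}$. This bounded harmonic function is the Poisson integral of $\pi\xi_t$. A bounded function is determined by its Poisson integral, so $\xi_t$ is the only weak-star limit point of $\xi$ in $L^\infty$. ∎

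**Lemma 4.** *Let $k=o(p)$ with $t_{k+1}$ bounded. If $\mathcal F_k(S,D)\le T_k/p+O(1)$, then $\nu(\epsilon)=O(1)$ for each $\epsilon>0$. If $\mathcal F_k(S,D)\le T_k/p+o(1)$, then $D$ is flat.*

*Proof.* By Lemma 2, $D$ is mostly flat. Fix $\epsilon\in(0,1]$, and obtain $D^\epsilon$ by resetting to zero every $\delta_i$ with $|\delta_i|>\epsilon$. Put $\sigma=x_{k+1}(S,D^\epsilon)$. This is bounded because $\hat t_{k+1}$ is, and $\liminf\sigma\ge2$ by Lemma 2. Also $x_p(S,D^\epsilon)\ge-4$. Define
$$\mathcal L_\sigma(A,D)=\sum_j\ell\big[\{x_j(A,D)\vee(-4)\}\wedge\sigma\big].$$
A termwise comparison gives $\mathcal F_k(S,\cdot)\ge\mathcal L_\sigma(S,\cdot)-k\ell(\sigma)$, with equality at $D^\epsilon$. Consequently
$$\mathcal F_k(S,D)-T_k/p\ \ge\ \mathcal L_\sigma(S,D)-\mathcal L_\sigma(S,D^\epsilon).\tag{9}$$

Pass from $D$ to $D^\epsilon$ one entry at a time. For all large $N$, every step lowers $\mathcal L_\sigma(W_0,\cdot)$ by at least $\epsilon^2/4$. Otherwise, choose an offending step along a subsequence on which the reset entry tends to some $t$ with $|t|\ge\epsilon$, and $\sigma\to\sigma_\infty\ge2$. The intermediate matrices are mostly flat. By Lemma 3(b) and (8), the decrease at that step is
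$$\int_{-4}^\sigma\ell'(x)\xi(x)\,dx\to\int_{-4}^{\sigma_\infty}x\,\xi_t(x)\,dx\ge b(|t|)\ge\epsilon^2/2,$$
a contradiction.

By interlacing, $|\mathcal L_\sigma(S,\cdot)-\mathcal L_\sigma(W_0,\cdot)|\le r\{\ell(-4)+\ell(\sigma)\}=O(1)$. So the right side of (9) is at least $\epsilon^2\nu(\epsilon)/4-O(1)$. This proves the first claim for every $\epsilon$.

Lemma 3(b) now applies with $A=S$ as well. The same argument shows that the right side of (9) is eventually at least $\epsilon^2\nu(\epsilon)/4$. If the left side is $o(1)$, then $\nu(\epsilon)=0$ eventually. ∎

**Lemma 5.** *Let $k=o(p)$ with $t_{k+1}$ bounded. If $D$ is flat, then $\mathcal F_k(S,D)=\mathcal F_k(W,D)+s_k+o(1)$.*

*Proof.* Put $x_j=x_j(S,D)$ and $y_j=x_j(W_0,D)$. Then $y_j\le x_j\le y_{j-r}$, with $y_j=\infty$ for $j\le0$. Flatness gives $y_1\to2$, $y_{k+r+1}\to2$ and $y_p\to-2$. With $g(x)=\ell(x\vee2)-\ell(2)$,
$$\mathcal F_k(S,D)=\mathcal L_2(S,D)-\sum_{j\le k}\ell(x_j\wedge2)+\sum_{j>k}g(x_j),$$
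and likewise for $W_0$ and the $y_j$. We compare the three terms.

Add the $r$ spectral components of $VV^\top$ one at a time. Lemma 3(a) and (8) give $\mathcal L_2(S,D)-\mathcal L_2(W_0,D)\to\sum_{j\le r}b(\tau_j)$. By interlacing and telescoping, the second terms differ by at most $r\{\ell(2)-\ell(y_{k+1}\wedge2)\}\to0$. Similarly, the parts of the third terms with $j>\max(k,r)$ differ by at most $rg(y_1)\to0$.

It remains to treat $k<j\le r$. On each interval $(2+\epsilon,\infty)$, Lemma 3(a) shows that $\#\{j:x_j>x\}$ converges weakly to $\#\{j\le r:\phi(\tau_j)>x\}$. These functions are monotone, so they converge at the continuity points of the limit. Together with $x_j\ge y_j\to2$, this gives $x_j\to\phi(\tau_j)$. The identity
$$b(t)+\phi(t)^2/2-2=t^2/2$$
now yields $\mathcal F_k(S,D)=\mathcal F_k(W_0,D)+s_k+o(1)$.

The same argument applies with $V_0$ in place of $V$, all limiting strengths being zero. It gives $\mathcal F_k(W,D)=\mathcal F_k(W_0,D)+o(1)$. ∎

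**Lemma 6.** *Let $k$ be zero or the sequence in Lemma 1, and let $D$ be flat. Write $D^{-1}=c(I+\eta E)$ with $\operatorname{tr}E=0$, so that $c=1+o(\eta)$ and $\|E\|\to0$. Then*
$$\mathcal F_k(W,D)=\eta^{-2}\sum_{j>k}h\{c\lambda_j(W)\}+\tfrac12\|E+E^*\|_F^2-1+o(1+\|E\|_F^2).$$

*Proof.* Put $A=(cW-I)/\eta$, $B=cW^{1/2}EW^{1/2}$ and $A'=A+B$. Let $y_j$ and $y_j'$ be the ordered eigenvalues of $A$ and $A'$, with eigenvectors $u_j$ and $u'_j$. Then $y_j'=x_j(W,D)$. All these eigenvalues eventually lie in $[-3,3]$, and the first $k$ of each tend to 2.

Summing over all indices gives
$$\sum_j\{\ell(y_j')-\ell(y_j)\}=c\langle E,E^*\rangle-\eta^{-2}\log|I+\eta E|=\tfrac12\|E+E^*\|_F^2-1+o(1+\|E\|_F^2).$$
So it suffices to show, for $k\ge1$, that
$$\sum_{j\le k}\{\ell(y_j')-\ell(y_j)\}=o(1+\|E\|_F^2).\tag{10}$$

*Step 1: reduction by convexity.* Let $\sigma=y_k$. The function $g(x)=\ell(x\vee\sigma)-\ell(\sigma)$ is convex, with right derivative $\varphi(x)=\ell'(x)\mathbf 1\{x\ge\sigma\}$. We have $\sum_{j\le k}\ell(y_j')\le k\ell(\sigma)+\operatorname{tr}g(A')$, and the corresponding relation for $A$ is an equality. By convexity, the left side of (10) is at most $\langle\varphi(A'),B\rangle$. By Ky Fan's inequalities and convexity, it is at least
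$$\sum_{j\le k}\{\ell(u_j^\top A'u_j)-\ell(y_j)\}\ge\langle\varphi(A),B\rangle .$$
Since $y_j=cw_j+(c-1)/\eta$ and $E$ is diagonal with zero trace, Lemma 1(f) gives
$$\langle\varphi(A),B\rangle=\sum_{j\le k}y_j\,u_j^\top Eu_j=o(\|E\|_F).$$
It remains to bound $\Xi=\langle Y,B\rangle$, where $Y=\varphi(A')-\varphi(A)$.

*Step 2: a weighted bound on $Y$.* Expanding in the two eigenbases,
$$\Xi=\sum_{i,j}(u_i^\top u_j')^2\{\varphi(y_j')-\varphi(y_i)\}(y_j'-y_i),\qquad\|Yu_i\|^2=\sum_j(u_i^\top u_j')^2\{\varphi(y_j')-\varphi(y_i)\}^2 .$$
The function $\varphi$ is nondecreasing and vanishes below $\sigma$. On $[\sigma,3]$ it is 1-Lipschitz with values in $[1,3]$. Hence $|x-\sigma|\,|\varphi(x')-\varphi(x)|\le3|x'-x|$ on $[-3,3]$, and
$$\sum_i|y_i-\sigma|\,\|Yu_i\|^2\le3\Xi.\tag{11}$$

*Step 3: splitting $\Xi$.* Fix $\theta\in(0,1/12]$, and let $\bar a$ be the largest $a$ with $M_a\le\theta p$. The constants $C$ below do not depend on $\theta$. For large $N$, an index outside $\mathcal I_{\bar a}$ satisfies $i>k+\theta p/2$. The semicircle law gives $[2-u,2]$ mass at most $2u^{3/2}/(3\pi)$, so $\sigma-y_i\ge\theta^{2/3}$ for such $i$. Each $P_a$ commutes with $W$, so $\|P_aBP_a\|_F\le C\|P_aEP_a\|_F$ and $\|P_aB\|_F\le C\|P_aE\|_F$.

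Split $\Xi=\sum_{i,j}(u_i^\top Yu_j)(u_i^\top Bu_j)$ into four parts.

1. *Both indices in $\mathcal I_0$.* Since $\|Y\|\le3$, this part is at most $CM_0^{1/2}\|P_0EP_0\|_F$. It is $o(\|E\|_F)$ by Lemma 1(e), because $(M_0^2/p)(M_0/p+p^{-1/5})\to0$.

2. *Pairs in $\mathcal I_a^2\setminus\mathcal I_{a-1}^2$, $1\le a\le\bar a$.* One index lies in $\mathcal I_a\setminus\mathcal I_{a-1}$, where $|y_i-\sigma|\ge M_a/(3p)$ by Lemma 1(d). By (11), Lemma 1(e) and the Cauchy–Schwarz inequality, the total over $a$ is at most
$$C\,\Xi^{1/2}\Big\{\sum_{a\le\bar a}\big(M_a/p+p^{-1/5}\big)\Big\}^{1/2}\|E\|_F\le C\,\Xi^{1/2}\theta^{1/2}\|E\|_F .$$

3. *Exactly one index outside $\mathcal I_{\bar a}$.* By Lemma 1(e), $\|P_{\bar a}E\|_F^2\le\max_i(P_{\bar a})_{ii}\|E\|_F^2\le C\theta\|E\|_F^2$. By (11), this part is at most
$$C(\theta^{-2/3}\Xi)^{1/2}\|P_{\bar a}E\|_F\le C\,\Xi^{1/2}\theta^{1/6}\|E\|_F.$$

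4. *Both indices outside $\mathcal I_{\bar a}$.* Here $\varphi(A)u_i=0$, so this block of $Y$ is positive semidefinite. Since $\varphi\le\varphi^2$, we have $u_i^\top Yu_i\le\|Yu_i\|^2$. By (11), this part is at most $3\theta^{-2/3}\|B\|\,\Xi=o(\Xi)$.

Adding the four bounds gives
$$\Xi\le o(\|E\|_F)+C\theta^{1/6}\,\Xi^{1/2}\|E\|_F+o(\Xi),$$
and hence $\Xi\le C\theta^{1/3}\|E\|_F^2+o(\|E\|_F)$. Since $\theta$ is arbitrary, (10) follows. ∎
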